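# One Direction per Cell: Discretized Successive Convex Relaxation and Spatial Subdivision in Nonconvex Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima and Tunçel made their successive SDP and LP relaxation methods implementable by fixing finite sets of directions. This paper studies what such sets can achieve when the number of iterations is unlimited. Say that a subdivision of the initial polytope *certifies* a strict bound on the objective if the standard one-step relaxation proves the bound on every cell. We prove:

- *For any quadratic optimization problem whose initial relaxation is a polytope, a certifying branch-and-bound tree with $N$ leaves, or a certifying regular subdivision with $N$ cells, yields $N$ directions with which the method reaches the same bound. The coordinate directions and the normals of the polytope are added, and all pairwise products are used.*

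- *The converse holds for maximizing a quadratic function, or a minimum of several, over a polytope, with one extra variable for the objective. On each such instance, the least number of directions having a positive objective component equals the least number of cells in a certifying regular subdivision.*

It follows that the SDP method converges to the exact optimal value with finitely many directions on every quadratic program over a polytope with a unique, strictly complementary maximizer. On other quadratic programs, exponentially many directions are needed to come within a factor $2$, however they are chosen.

We also settle the worst-case order of the mesh, a question left open by Kojima and Tunçel. Consider normalized problems in dimension $n\ge3$, localization radius $\kappa\le1$, and small tolerances $\epsilon$ on the objective and $\psi$ on the constraints. Up to factors polynomial in $n$, the largest mesh that always works is $\psi\min\{\kappa,\epsilon\}$. It is $\sqrt\psi\min\{\kappa,\epsilon\}$ if products of two net directions are also used.

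**Key words** Nonconvex Quadratic Optimization, Successive Convex Relaxation, Reformulation-Linearization Technique, Spatial Branch-and-Bound, Regular Subdivision

## 1 Introduction.

We consider the quadratic optimization problem (QOP)

$$\text{maximize } c^Tx \quad\text{subject to}\quad x\in F\equiv\{x\in C_0: p(x)\le 0\ (\forall p\in\mathcal P_F)\}. \tag{1}$$

Here $c\in R^n$ is a unit vector, $C_0$ is a nonempty compact convex set, and $\mathcal P_F$ is a set of quadratic functions. The optimal value is denoted by $\zeta^*$.

Kojima and Tunçel [10] extended the Lovász–Schrijver procedures [14] to this problem. Their SSDP and SSILP Relaxation Methods generate convex sets $C_0\supseteq C_1\supseteq\cdots\supseteq F$. In the implementable versions [11], two finite sets of directions are fixed in advance. An iteration computes the supporting inequalities of $C_k$ in these directions, multiplies them in pairs, linearizes the products, and projects. The bounds $\zeta_k=\sup\{c^Tx:x\in C_k\}$ decrease to a limit $\zeta_\infty\ge\zeta^*$.

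By Theorem 3.5 of [11], a fine enough net of directions near $c$ brings $\zeta_\infty$ arbitrarily close to $\zeta^*$. Section 8(A) of that paper leaves open how coarse the net may be. A broader question lies behind this one. Each direction costs one SDP or LP per iteration, and a net has exponentially many elements. The appeal of the methods is that they never branch. Can a few well-chosen directions, iterated long enough, replace a large branch-and-bound tree?

We answer by matching directions with the cells of a subdivision of $C_0$.

(a) If $C_0$ is a polytope, one direction per cell suffices, in addition to the coordinate directions and the normals of $C_0$. This holds for regular subdivisions and for branch-and-bound trees (Theorem 3.2 and Corollary 3.3).

(b) If the problem is in hypograph form (Condition 2.1), any successful direction set produces a certifying regular subdivision with at most one cell per direction (Theorem 3.4).

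The hypograph form covers nonconvex quadratic programs over polytopes and unconstrained 0-1 quadratic programs. For these problems, (a) and (b) give an exact formula for the number of directions with a positive objective component that is needed on each instance (Corollary 3.5). Thus the direction set has to be as large as the subdivision that the method avoids constructing. The comparison argument behind (a) also gives the sharp order of the mesh (Theorem 3.9). All these results count directions; we give no bound on the number of iterations.

The closest earlier work bounds iterations from above: Kojima and Takeda [9] treat the conceptual methods, and Tunçel and Xu [18] the discretized ones. Limits of iterated bound tightening, which uses coordinate directions only, were studied by Caprara and Locatelli [7]. Convergence without branching is known for several cut closures [3, 6]. Basu et al. [5] compare cutting planes with branching in mixed-integer optimization by counting cuts, whereas here a direction may be reused without limit. Lower bounds on the size of SDP formulations [13, 12] concern one relaxation that serves many objectives, so they do not apply to directions chosen for a single instance and objective. We know of no earlier characterization of the number of directions required.

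Section 2 fixes notation, and Section 3 states the results. Section 4 outlines the arguments and collects lemmas. Sections 5 and 6 prove (a) and (b), Section 7 applies them to quadratic programs, and Section 8 treats nets.

## 2 Notation and Conditions.

Let $\eta$ be the diameter of $C_0$, and put $r=n-1$. A *direction* is a unit vector. Let $D_I=\{\pm e_1,\dots,\pm e_n\}$, and let $D(c,\kappa)$ be the set of directions within Euclidean distance $\kappa$ of $c$. A set of directions is a *$\delta$-net* of $D(c,\kappa)$ if every element of $D(c,\kappa)$ is within distance $\delta$ of one of its members. For nonempty $K\subseteq C_0$, define

$$\alpha(K,d)=\sup\{d^Tx:x\in K\},\qquad s^K_d(x)=\alpha(K,d)-d^Tx .$$

A supremum over the empty set is $-\infty$.

A *lifted point* is a pair $(x,S)$ with $x\in R^n$ and $S$ a symmetric $n\times n$ matrix. The usual matrix variable is $X=xx^T+S$. If $p$ has quadratic part $x^TQx$, its linearization at $(x,S)$ is $\langle p\rangle=p(x)+Q\bullet S$, where $\bullet$ is the trace inner product. This expression is linear in $p$. For affine functions $\ell,\ell'$,

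$$\langle \ell\ell'\rangle=\ell(x)\ell'(x)+\nabla\ell^TS\,\nabla\ell'. \tag{2}$$

We call $(x,S)$ *admissible* if $x\in C_0$ and $\langle p\rangle\le0$ for all $p\in\mathcal P_F$. In the *SDP case* we also require $S\succeq O$; in the *LP case* we do not. Every statement holds in both cases unless one is specified.

Suppose that $C_0$ is a polytope. For a polytope $K\subseteq C_0$, let $\mathcal R(K)$ consist of the admissible $(x,S)$ such that $x\in K$ and $\langle\ell\ell'\rangle\ge0$ for all affine $\ell,\ell'$ that are nonnegative on $K$. By Farkas' lemma, it suffices to take $\ell,\ell'$ from any one inequality description of $K$. Define

$$\operatorname{val}(K)=\sup\{c^Tx:(x,S)\in\mathcal R(K)\}.$$

This is the standard reformulation-linearization bound, with the semidefinite constraint added in the SDP case [16, 1]. It is monotone in $K$.

Affine functions $f_1,\dots,f_N$ define a *regular subdivision*, or power diagram [2], of $C_0$. Its *cells*, which may be empty, are

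$$K_i=\{x\in C_0:f_i(x)\ge f_j(x)\ (j=1,\dots,N)\}.$$

A *branch-and-bound tree* has root $C_0$, and each internal node is split by $\ell\ge0$ and $-\ell\ge0$ for some affine $\ell$. A subdivision or tree *certifies* $\zeta$ if every cell or leaf $K$ has $\operatorname{val}(K)<\zeta$. Let $N(\zeta)$ be the least number of cells in a regular subdivision that certifies $\zeta$.

The following conditions are assumed only where stated.

**Condition 2.1 (hypograph form)** Write $x=(y,t)\in R^r\times R$.

(i) $c=e_n$ and $C_0=\Omega\times[t_-,t_+]$, where $\Omega$ is a polytope.

(ii) Every $p\in\mathcal P_F$ has the form $p_0(y)+\mu t$ with $\mu\ge0$.

(iii) $(y,t_-)\in F$ for every vertex $y$ of $\Omega$.

Maximizing $\min_jq_j(y)$ over $\Omega$ has this form, with constraints $t-q_j(y)\le0$ and $t_-$ sufficiently low. When $\Omega=[0,1]^r$, we may add the 0-1 constraints $\pm y_i(1-y_i)\le0$. Under Condition 2.1, a direction $d$ is *ascending* if $c^Td>0$.

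**Condition 2.2 (normalization)** We have $\eta\le1$, and the matrix $Q$ of every $p\in\mathcal P_F$ has nuclear norm at most $1$.

This can always be arranged by scaling. We write $\zeta^*(\psi)$ for the optimal value of (1) when each constraint $p(x)\le0$ is relaxed to $p(x)\le\psi$.

## 3 Main Results.

**Algorithm 3.1 (Kojima and Tunçel [11])**

Step 0: Fix finite direction sets $D_0\supseteq D_I$ and $D_1$. For nonempty $K\subseteq C_0$, let $\Phi(K)$ be the set of $x$ for which some admissible $(x,S)$ satisfies

$$s^K_d(x)\ge0\quad(d\in D_0\cup D_1),\qquad \langle s^K_us^K_v\rangle\ge0\quad(u\in D_0,\ v\in D_1). \tag{3}$$

Put $\Phi(\emptyset)=\emptyset$ and $k=0$.

Step 1: Compute $\zeta_k=\alpha(C_k,c)$ and put $C_{k+1}=\Phi(C_k)$.

Step 2: Increase $k$ by one and return to Step 1.

The SDP and LP cases are Algorithms 3.1 and 3.2 of [11]. There the linear inequalities in (3) are written only for $D_0$; the others are implied [11, Lemma 4.2].

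Our first theorem turns cells into directions.

**Theorem 3.2** *Let $C_0$ be a polytope, and let $f_1,\dots,f_N$ define a regular subdivision with cells $K_i$. Put $g_i=\nabla f_i-\nabla f_1$, and choose $\theta>0$ such that every $c+\theta g_i$ is nonzero. Let $D_0=D_1$ consist of the normalized vectors $c+\theta g_i$, the set $D_I$, and the unit outer normals of the inequalities describing $C_0$. Then*

$$\zeta_\infty\le\max_{i}\big(\operatorname{val}(K_i)+\theta\eta\|g_i\|\big).$$

**Corollary 3.3** *Let $C_0$ be a polytope and $\kappa>0$. Suppose that a regular subdivision with $N$ cells, or a branch-and-bound tree with $N$ leaves, certifies $\zeta$. Then there are at most $N$ directions in $D(c,\kappa)$, one of them $c$, with the following property. If $D_0=D_1$ consists of these directions, $D_I$ and the normals of $C_0$, then $\zeta_k<\zeta$ for some finite $k$.*

*Proof:* Lemma 4.4 converts a certifying tree into a certifying regular subdivision with $N$ cells. Apply Theorem 3.2 with $\theta$ small. ∎

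The second theorem is the converse. It applies to every choice of $D_0$ and $D_1$, including choices tailored to the instance.

**Theorem 3.4** *Assume Condition 2.1. Let the ascending directions in $D_0\cup D_1$ be positive multiples of $(g_1,1),\dots,(g_m,1)$. If $\zeta_\infty<\zeta$, there are numbers $\beta_1,\dots,\beta_m$ such that the functions $f_i(y,t)=g_i^Ty-\beta_i$ define a regular subdivision that certifies $\zeta$.*

**Corollary 3.5** *Assume Condition 2.1, and let $\zeta>\zeta^*$. Among all choices of $D_0,D_1$ for which some $\zeta_k<\zeta$, the least number of ascending directions in $D_0\cup D_1$ is exactly $N(\zeta)$. For every $\kappa>0$, this minimum is attained with all ascending directions in $D(c,\kappa)$, and with no other directions than $D_I$ and the normals of $C_0$.*

*Proof:* The number $N(\zeta)$ is finite by Lemmas 4.3(ii) and 4.4. Theorem 3.4 gives the lower bound. Corollary 3.3 attains it, because $c$ is the only ascending vector among $D_I$ and the normals of $C_0$. ∎

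**Remark 3.6** The lower bound fails without Condition 2.1. Take $n=1$, $c=1$, $C_0=[0,1]$ and the constraints $(x-j/M)^2\ge M^{-2}$ for $j=1,\dots,M$. Then $F=\{0\}$, and $D_0=D_1=\{\pm1\}$ gives $\zeta_\infty=0$ by Lemma 4.2. If an interval $K$ contains $x\pm1/M$, however, then $(x,M^{-2})\in\mathcal R(K)$. Hence $N(1/2)\ge M/4$.

The next two corollaries concern the quadratic program

$$\text{maximize } q(y)\quad\text{subject to}\quad y\in\Omega \tag{4}$$

over a polytope $\Omega\subseteq R^r$. We put it in hypograph form with $\mathcal P_F=\{t-q(y)\}$ and $q(\Omega)\subseteq[t_-,t_+]$.

**Corollary 3.7** *Suppose that (4) has a unique maximizer $y^*$, and that $\nabla q(y^*)$ is a combination, with positive coefficients, of the outer normals of all constraints active at $y^*$. In the SDP case, there are finite sets $D_0=D_1$ for which $\zeta_k\to\zeta^*$.*

**Corollary 3.8** *Let $q(y)=\|y\|^2$ and $t_-=0$. If $D_0\cup D_1$ has $m$ ascending directions, then*

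$$\zeta_\infty\ge\min\Big\{t_+,\ \frac r{e^2}\Big(\frac{\operatorname{vol}\Omega}{m}\Big)^{2/r}\Big\}. \tag{5}$$

*In particular, let $1\le\gamma<2\pi/e\approx2.31$. There are a constant $\Lambda>1$ and polytopes with $O(r)$ facets, in arbitrarily large dimensions $r$, such that for $t_+\ge3\zeta^*$ the bound $\zeta_\infty\le\gamma\zeta^*$ requires $m\ge\Lambda^r$.*

Finally, we turn to the mesh. Part (i) below needs neither Condition 2.1 nor a polyhedral $C_0$.

**Theorem 3.9** *Let $0<\kappa,\epsilon,\psi\le1$ and $\sigma=\min\{\kappa,\epsilon\}$.*

*(i) Assume Condition 2.2, and let $D_1$ be a finite $\delta$-net of $D(c,\kappa)$. Suppose that*

$$\delta\le\frac{\sigma\psi}{120\sqrt n},\qquad\text{or that}\qquad D_0\supseteq D_1\ \text{ and }\ \delta\le\frac{\sigma\sqrt\psi}{120}.$$

*Then $\zeta_k\le\zeta^*(\psi)+\epsilon$ for some finite $k$.*

*(ii) Let $n\ge3$, $\epsilon\le1/6$ and $\Gamma=10^5n^{5/2}$. There is a problem satisfying Conditions 2.1 and 2.2 with the following property. For each $0<\delta\le\sigma$, some finite $\delta$-net $D_1$ of $D(c,\kappa)$ gives $\zeta_\infty\ge\zeta^*(\psi)+2\epsilon$ whenever*

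$$D_0=D_I\ \text{ and }\ \delta\ge\Gamma\sigma\psi,\qquad\text{or}\qquad D_0=D_I\cup D_1\ \text{ and }\ \delta\ge\Gamma\sigma\sqrt\psi .$$

**Corollary 3.10** *Fix $n\ge3$, and let $0<\epsilon\le1/6$ and $0<\psi\le1$. For each $c$, one choice of $O(\psi^{-r/2})$ directions gives $\zeta_\infty\le\zeta^*(\psi)+\epsilon$ on all problems satisfying Condition 2.2. The implied constant depends only on $n$. On the problem of Theorem 3.9(ii), every choice of directions that achieves this bound has at least $(96r^2\psi)^{-r/2}$ elements.*

## 4 Lemmas.

### 4.1 Outline of the Proofs.

In the limit of the iteration, every direction $d\in D_1$ has a maximizer that lifts to a point $(x,S)$ with $Sd=0$ (Lemma 4.2). At such a point, the supporting inequality for $d$ acts as an equation inside every product.

For Theorem 3.2, we compare the limiting support values with the constants of the given subdivision and select the direction with the largest excess. Its lifted maximizer then belongs to the relaxation of the corresponding cell.

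For Theorem 3.4, we view the ascending inequalities as the facets of a concave roof over $\Omega$. Raising one facet shrinks its cell and enlarges the others. We keep the horizontal facet at height $\zeta$ and raise the others until their cells certify $\zeta$. Either the horizontal cell also certifies $\zeta$, or the roof carries points that the algorithm never removes. Moving facets monotonically in this way is a classical device for the discrete Monge–Ampère equation; see Oliker and Prussner [15]. Here $\operatorname{val}$ takes the place of volume.

### 4.2 The Limit of Algorithm 3.1.

**Lemma 4.1** *The map $\Phi$ preserves inclusion, and $K\cap F\subseteq\Phi(K)$. Consequently, $F\subseteq C_{k+1}\subseteq C_k$. Moreover, every set $K$ with $K\subseteq\Phi(K)$ lies in all the $C_k$.*

*Proof:* Enlarging $K$ adds a nonnegative constant to each $s_d^K$, which preserves (3). A point of $K\cap F$ lifts with $S=O$. The remaining claims follow by induction on $k$. ∎

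In the next lemma and its applications, $s_d$ denotes $s_d^{C_\infty}$, where $C_\infty=\bigcap_kC_k$.

**Lemma 4.2** *Suppose that $D_1$ spans $R^n$ and no $C_k$ is empty. Then $C_\infty$ is nonempty and compact, and $\zeta_\infty=\alpha(C_\infty,c)$. Each $x\in C_\infty$ has an admissible lift $(x,S)$ satisfying (3) for $K=C_\infty$, and*

$$|e_i^TSv|\le\eta\, s_v(x)\qquad(i=1,\dots,n,\ v\in D_1). \tag{6}$$

*In particular, if $x$ maximizes $d^Tx$ over $C_\infty$ for some $d\in D_1$, then $Sd=0$ and $\langle s_d\ell\rangle=0$ for every affine $\ell$.*

*Proof:* Taking $u=\pm e_i$ in (3) and using (2) gives $|e_i^TSv|\le\eta s_v^K(x)\le\eta^2$. Since $D_1$ spans $R^n$, this bounds $S$ independently of $K$. Each $C_{k+1}$ is therefore the projection of a compact set.

The sets are nested, so $C_\infty$ is nonempty and compact, and $\alpha(C_k,d)\to\alpha(C_\infty,d)$ for every $d$. For $x\in C_\infty$, take lifts $(x,S_k)$ witnessing $x\in\Phi(C_k)$ and pass to a convergent subsequence. This gives (3) and (6). The last claim follows from $s_d(x)=0$, (6) and (2). ∎

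### 4.3 Cells and Trees.

In this subsection $C_0$ is a polytope.

**Lemma 4.3**

*(i) For a fixed number $J$ of affine functions, $\operatorname{val}(\{x\in C_0:\ell_1(x)\ge0,\dots,\ell_J(x)\ge0\})$ is upper semicontinuous in their coefficients. The supremum is attained whenever it is finite.*

*(ii) Let $K\subseteq C_0$ be a polytope with $c^Tx<\zeta$ on $K\cap F$. Then some finite tree with root $K$ has $\operatorname{val}<\zeta$ at every leaf.*

*Proof:* For a nonempty polytope $K'$, the products of its coordinate bounds give

$$|S_{ij}|\le(\operatorname{diam}K')^2\qquad\text{on }\mathcal R(K').$$

Thus $\mathcal R(C_0)$ is compact. The further conditions $\ell_j(x)\ge0$ and $\langle\ell_i\ell_j\rangle\ge0$ are closed jointly in $(x,S)$ and the coefficients. This proves (i).

If polytopes $K'\subseteq K$ of arbitrarily small diameter had $\operatorname{val}(K')\ge\zeta$, a limit of their optimal lifted points would be an admissible $(x,O)$ with $x\in K$ and $c^Tx\ge\zeta$. Then $x\in K\cap F$, a contradiction. Repeated bisection along the coordinates now proves (ii). ∎

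The leaves of a tree need not form a regular subdivision. A lexicographic perturbation, of the kind used to refine regular subdivisions [8], repairs this without adding cells.

**Lemma 4.4** *Let a branch-and-bound tree have leaves $L_1,\dots,L_N$. There are regular subdivisions with cells $K_1^\tau,\dots,K_N^\tau$, for $\tau>0$, such that*

$$\limsup_{\tau\to0}\operatorname{val}(K_i^\tau)\le\operatorname{val}(L_i).$$

*Moreover, $K_i^\tau$ lies in any given open neighborhood of $L_i$ when $\tau$ is small.*

*Proof:* Let $\ell_{i,0}\ge0,\ \ell_{i,1}\ge0,\dots$ be the inequalities along the path to $L_i$, and put $f_i=\sum_h\tau^h\ell_{i,h}$. For each depth $h$ on this path, choose a leaf $j(h)$ whose path first departs from it at that depth. Then $\ell_{j(h),h}=-\ell_{i,h}$, so

$$\frac{f_i-f_{j(h)}}{2\tau^h}\longrightarrow\ell_{i,h}\qquad(\tau\to0).$$

The functions on the left are nonnegative on $K_i^\tau$. The first claim follows from monotonicity and Lemma 4.3(i). The second follows from compactness of $C_0$. ∎

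## 5 Proof of Theorem 3.2.

We may assume that no $C_k$ is empty. Subtracting $f_1$ from every $f_i$ leaves the cells unchanged, so write $f_i(x)=g_i^Tx-\beta_i$. Define

$$a_j=\alpha(C_\infty,c+\theta g_j),\qquad \ell_j(x)=a_j-(c+\theta g_j)^Tx .$$

Each $\ell_j$ is a positive multiple of some $s_d$ with $d\in D_0=D_1$.

Choose an index $i$ that maximizes $a_i-\theta\beta_i$. For every $j$,

$$\theta(f_i-f_j)=\ell_j-\ell_i+\big[(a_i-\theta\beta_i)-(a_j-\theta\beta_j)\big], \tag{7}$$

and the constant in brackets is nonnegative. Let $x$ maximize $(c+\theta g_i)^Tx$ over $C_\infty$, and take its lift $(x,S)$ from Lemma 4.2. Then $\ell_i(x)=0$, and $\langle\ell_i\ell\rangle=0$ for all affine $\ell$.

Let $\mathcal L$ be the convex cone generated by the constant $1$, the functions $s_d$ for $d\in D_1$, and $-\ell_i$. By (3) and the preceding identity, $\langle\ell\ell'\rangle\ge0$ for any two generators, and hence for all $\ell,\ell'\in\mathcal L$. Taking $\ell'=1$ gives $\ell(x)\ge0$.

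By (7), each $f_i-f_j$ belongs to $\mathcal L$. So does the slack of each inequality describing $C_0$, because its normal is in $D_1$ and $C_\infty\subseteq C_0$. These functions describe $K_i$. Hence $(x,S)\in\mathcal R(K_i)$, and $c^Tx\le\operatorname{val}(K_i)$.

Finally, every $x'\in C_\infty$ satisfies

$$c^Tx'\le c^Tx+\theta g_i^T(x-x')\le\operatorname{val}(K_i)+\theta\eta\|g_i\|.$$

This proves the theorem. ∎

## 6 Proof of Theorem 3.4.

If $\zeta>t_+$, every subdivision certifies $\zeta$. We therefore assume $\zeta\le t_+$. Note that $\zeta>\zeta_\infty\ge\zeta^*\ge t_-$. Since $e_n\in D_0$, we may number the directions so that $g_1=0$.

**(i) A compact family of roofs.** Put

$$\underline\beta_i=t_-+\max_{y\in\Omega}g_i^Ty .$$

For $\beta\in R^m$ and $\omega\ge0$, let $f_i=g_i^Ty-\beta_i$ and

$$K_i(\beta;\omega)=\{(y,t)\in C_0:f_i+\omega\ge f_j\ \text{ for all }j\ne i\}.$$

Thus $K_i(\beta;0)$ is the $i$th cell. For $0<\omega\le1$, let $B_\omega$ consist of the $\beta$ such that $\beta_1=\zeta$ and, for each $i\ge2$, both $\beta_i\ge\underline\beta_i$ and

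$$\beta_i\le\underline\beta_i+\omega\qquad\text{or}\qquad\operatorname{val}(K_i(\beta;\omega))\ge\zeta. \tag{8}$$

The set $B_\omega$ contains $(\zeta,\underline\beta_2,\dots,\underline\beta_m)$, and it is closed by Lemma 4.3(i). It is bounded uniformly in $\omega$. Indeed, the second alternative in (8) makes $K_i(\beta;\omega)$ nonempty, and comparison with $f_1$ then gives $\beta_i\le1+\zeta+\max_\Omega g_i^Ty$. Choose $\beta^\omega\in B_\omega$ to maximize $\sum_i\beta_i$.

**(ii) All cells but the first certify $\zeta$.** Suppose that $\operatorname{val}(K_i(\beta^\omega;0))\ge\zeta$ for some $i\ge2$. Increase $\beta^\omega_i$ by $\omega$. The second alternative in (8) now holds for $i$. For $j\ne i$, the set $K_j(\,\cdot\,;\omega)$ can only grow, so (8) continues to hold. This contradicts maximality.

It remains to show that $\operatorname{val}(K_1(\beta^\omega;0))<\zeta$ for some $\omega$. Suppose not. Let $\omega\to0$ along a sequence on which $\beta^\omega$ converges to some $\beta$ and each index uses a fixed alternative in (8). Write $K_i(\beta;0)=\Omega_i\times[t_-,t_+]$, and define

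$$I=\{i:\operatorname{val}(K_i(\beta;0))\ge\zeta\}.$$

By Lemma 4.3(i),

$$1\in I,\qquad \beta_j\ge\underline\beta_j\ \text{ for all }j,\qquad\beta_j=\underline\beta_j\ \text{ for }j\notin I. \tag{9}$$

**(iii) Moving lifted points onto the roof.** For $i\in I$, choose $((y^i,t^i),S)\in\mathcal R(K_i(\beta;0))$ with $t^i\ge\zeta$. Let $S_0$ be the leading $r\times r$ block of $S$. Define the affine map

$$E_i(y)=(y,\ \beta_i-g_i^Ty),$$

let $J_i$ be its linear part, and put $x^i=E_i(y^i)$ and $S^i=J_iS_0J_i^T$. For $y\in\Omega_i$, we have

$$t_-\le\beta_i-g_i^Ty\le\zeta . \tag{10}$$

The left inequality comes from (9), and the right one from $f_i\ge f_1=-\zeta$.

Thus $x^i\in C_0$. In passing to $(x^i,S^i)$, we have kept $y^i$ and $S_0$, and we have not increased the last coordinate. Positive semidefiniteness is also preserved. By Condition 2.1(ii), $(x^i,S^i)$ is admissible.

**(iv) These points are never removed.** Let

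$$K=\{x^i:i\in I\}\cup\{(y,t_-):y\text{ is a vertex of }\Omega\}.$$

Then $\alpha(K,(g_j,1))\ge\beta_j$ for every $j$. For $j\in I$ this is witnessed by $x^j$, and for $j\notin I$ by a vertex, in view of (9).

Fix $i\in I$. We claim that $s_d^K(E_i(y))\ge0$ for all $y\in\Omega_i$ and $d\in D_0\cup D_1$. If $d$ is a positive multiple of $(g_j,1)$, the inequality $f_i\ge f_j$ gives

$$(g_j,1)^TE_i(y)\le\beta_j\le\alpha(K,(g_j,1)).$$

Otherwise $d_n\le0$, and (10) gives

$$d^TE_i(y)\le d^T(y,t_-)\le\alpha(K,d).$$

This proves the claim.

The functions $s_d^K\circ E_i$, regarded as affine functions of $(y,t)$, are therefore nonnegative on $K_i(\beta;0)$. By (2), the value of $\langle s_u^Ks_v^K\rangle$ at $(x^i,S^i)$ equals the value of $\langle(s_u^K\circ E_i)(s_v^K\circ E_i)\rangle$ at the lifted point chosen in (iii). The latter is nonnegative. Hence (3) holds, and $x^i\in\Phi(K)$.

The other points of $K$ are feasible by Condition 2.1(iii). Thus $K\subseteq\Phi(K)$, and Lemma 4.1 gives $x^1\in C_k$ for all $k$. But $c^Tx^1=\beta_1=\zeta$, which contradicts $\zeta_\infty<\zeta$. ∎

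## 7 Quadratic Programs over Polytopes.

### 7.1 Proof of Corollary 3.7.

Put $z=y-y^*$, and let $\ell_j$ be the slacks of the constraints active at $y^*$. By hypothesis,

$$q(y)-\zeta^*=-\sum_j\lambda_j\ell_j(y)+z^TQz,\qquad\lambda_j>0 .$$

Let $z_0$ be the orthogonal projection of $z$ onto the subspace where all the $\ell_j$ vanish. Then $z-z_0=\sum_j\ell_j(y)b_j$ for some fixed vectors $b_j$. Therefore

$$q(y)-\zeta^*=z_0^TQz_0-\sum_j\ell_j(y)\big(\lambda_j-b_j^TQ(z+z_0)\big). \tag{11}$$

Small moves from $y^*$ within that subspace are feasible, so $z_0^TQz_0$ is a negative semidefinite form in $z$. Its linearization is nonpositive when $S\succeq O$.

Choose $h>0$ such that all the factors $\lambda_j-b_j^TQ(z+z_0)$ are nonnegative for $\|z\|_\infty\le2h$. By (11), every polytope $K\subseteq C_0$ in this region satisfies $t\le\langle q\rangle\le\zeta^*$ on $\mathcal R(K)$. Hence $\operatorname{val}(K)\le\zeta^*$.

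Build a tree that first cuts out the leaf $L_1=C_0\cap\{\|z\|_\infty\le h\}$. By uniqueness, $t<\zeta^*$ at every feasible point of the other pieces. Lemma 4.3(ii) divides those pieces into leaves with $\operatorname{val}<\zeta^*$. Lemma 4.4 then gives a regular subdivision with $\operatorname{val}(K_1)\le\zeta^*$ and $\operatorname{val}(K_i)<\zeta^*$ for $i\ge2$. Since $g_1=0$, Theorem 3.2 yields $\zeta_\infty\le\zeta^*$ for small $\theta$. ∎

### 7.2 Proof of Corollary 3.8.

We use Ball's theorem [4]: a convex body in $R^r$ whose largest inscribed ellipsoid is the unit ball has volume at most that of the circumscribed regular simplex. That volume is

$$\frac{r^{r/2}(r+1)^{(r+1)/2}}{r!},$$

which is at most $e^r$ by Stirling's inequality.

We may assume $\operatorname{vol}\Omega>0$. Let $\zeta>\zeta_\infty$. Theorem 3.4 gives $m$ cells $\Omega_i\times[0,t_+]$ that certify $\zeta$, and some $\Omega_i$ has volume at least $\operatorname{vol}\Omega/m$. Write its largest inscribed ellipsoid as $\{\bar y+Au:\|u\|\le1\}$, with $A$ positive definite. Ball's theorem and the arithmetic-geometric mean inequality give

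$$\operatorname{tr}A^2\ge r(\det A)^{2/r}\ge\frac r{e^2}\Big(\frac{\operatorname{vol}\Omega}m\Big)^{2/r}.$$

Put $x=(\bar y,\min\{t_+,\operatorname{tr}A^2\})$ and $S=\operatorname{diag}(A^2,0)$. This lifted point is admissible. If $\ell$ is affine and nonnegative on the cell, then $\ell(x)\ge\|A\nabla_y\ell\|$. By (2) and the Cauchy–Schwarz inequality, all the product constraints of the cell hold. Thus $\zeta>\min\{t_+,\operatorname{tr}A^2\}$, and letting $\zeta$ decrease to $\zeta_\infty$ proves (5).

The volume $V_b$ of the unit ball in $R^b$ satisfies $bV_b^{2/b}\to2\pi e$. We can therefore fix $b$ and a polytope $\Omega_0$ inside that ball such that

$$\gamma'\equiv b(\operatorname{vol}\Omega_0)^{2/b}/e^2>\gamma .$$

Let $\Omega$ be the product of $j$ copies of $\Omega_0$. It has dimension $r=bj$ and $O(r)$ facets, and $0<\zeta^*\le j$. If $\zeta_\infty\le\gamma\zeta^*<t_+$, then (5) gives $j\gamma'm^{-2/r}\le j\gamma$. Hence $m\ge(\gamma'/\gamma)^{r/2}$. ∎

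## 8 Proofs of Theorem 3.9 and Corollary 3.10.

### 8.1 A Sufficient Mesh.

In both cases of part (i), $\delta\le\sigma/120$. The net spans $R^n$. Indeed, for a unit vector $b$ with $b^Tc\ge0$, the normalization of $c+\kappa b/2$ lies in $D(c,\kappa)$ and has inner product at least $\kappa/3>\delta$ with $b$. We may assume that no $C_k$ is empty.

As in Section 6 of [11], we place a center far behind $C_0$. Fix $x_0\in C_0$ and put $z=x_0-(8/\sigma)c$. Choose $d\in D_1$ to maximize $\alpha(C_\infty,d)-d^Tz$. Let $x$ maximize $d^Tx$ over $C_\infty$, and take its lift from Lemma 4.2, so that $Sd=0$.

Put $R=\|x-z\|$ and $w=(x-z)/R$. Then $R\le9/\sigma$ and $\|w-c\|\le\sigma/4$. By the choice of $d$, every $u\in D_1$ satisfies

$$0\le s_u(x)\le R(d-u)^Tw\le\tfrac12R\|u-w\|^2. \tag{12}$$

Thus $d$ is a nearest element of $D_1$ to $w$. It follows that $\|d-w\|\le\delta$ and $\|d-c\|\le\sigma/2$. Since $\eta\le1$,

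$$\zeta_\infty\le c^Tx+\epsilon/2 . \tag{13}$$

Let $U=\{u\in D_1:\|u-d\|\le4\delta\}$. By (12), $s_u(x)\le h\equiv120\delta^2/\sigma$ for $u\in U$.

For a unit vector $a\perp d$, the direction $\sqrt{1-4\delta^2}\,d+2\delta a$ is within $3\delta$ of $d$, and so lies in $D(c,\kappa)$. Hence some $u\in U$ has $a^Tu\ge\delta$. As $a$ is arbitrary, the projection of $\operatorname{conv}U$ onto $d^\perp$ contains the ball of radius $\delta$. For each such $a$, there are therefore $u_+,u_-\in\operatorname{conv}U$ that differ from $\delta a$ and $-\delta a$, respectively, by multiples of $d$.

In the first case, $Sd=0$ and (6) give $\delta\|Sa\|=\|Su_+\|\le\sqrt n\,h$. In the second case, $U\subseteq D_0\cap D_1$, so (3) gives

$$\pm\delta^2a^TSa=u_+^TSu_\pm\ge-h^2 .$$

The operator norm of $S$ is thus at most $120\sqrt n\,\delta/\sigma$ in the first case, and at most $(120\delta/\sigma)^2$ in the second. In either case it is at most $\psi$.

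By admissibility and Condition 2.2, $p(x)\le|Q\bullet S|\le\psi$ for all $p\in\mathcal P_F$. Now (13) gives $\zeta_\infty\le\zeta^*(\psi)+\epsilon/2$, which proves part (i). ∎

### 8.2 A Mesh That Fails.

Put $a=1/(4\sqrt r)$, $\Omega=[-a,a]^r$, $C_0=\Omega\times[0,1/2]$ and $c=e_n$. Choose a finite set $Z$ such that every point of $\Omega$ is within distance $\sqrt{r\psi}$ of $Z$. Take the constraints

$$\frac{2\psi}\epsilon\,t-\frac{\|y-z\|^2}r\le0\qquad(z\in Z). \tag{14}$$

Conditions 2.1 and 2.2 hold, $\Omega\times\{0\}\subseteq F$, and $\zeta^*(\psi)\le\epsilon$. Call a vector *horizontal* if its last coordinate is zero. For a horizontal unit vector $w$,

$$(x,\lambda ww^T)\text{ is admissible whenever } x\in C_0,\ x_n\le3\epsilon\text{ and }\lambda\ge6r\psi. \tag{15}$$

Let $D_1$ be a maximal subset of $D(c,\kappa)$ that contains $c$ and has pairwise distances at least $\delta$. It is a finite $\delta$-net. Define

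$$\rho=\frac{a^2}{48\sigma},\qquad h=\frac{\rho\delta}2\le\frac a4,\qquad A=\{d\in D_1:\rho(1-d_n)\le3\epsilon\}.$$

For $d\in A$, put $x^d=3\epsilon c+\rho(d-c)$. Its last coordinate lies in $[0,3\epsilon]$. Since $1-d_n=\|d-c\|^2/2$, its horizontal part has norm at most $\min\{\rho\kappa,\sqrt{6\rho\epsilon}\}\le a/2$. Let

$$K=(\Omega\times\{0\})\cup\{x^d:d\in A\}.$$

Fix $d\in A$. As $r\ge2$, there is a horizontal unit vector $w\perp d$. We claim that

$$s_u^K(x^d)\ge\tfrac a2|u^Tw|\quad(u\in D_I),\qquad s_v^K(x^d)\ge h|v^Tw|\quad(v\in D_1). \tag{16}$$

The first inequality follows from the position of $x^d$ and from $w_n=0$. For $v\in A$,

$$s_v^K(x^d)\ge v^T(x^v-x^d)=\tfrac\rho2\|v-d\|^2\ge h\|v-d\|\ge h|v^Tw| .$$

Now let $v\in D_1\setminus A$. Then $\rho\kappa^2/2>3\epsilon$, which is impossible if $\sigma=\kappa$. So $\sigma=\epsilon$, and the horizontal part $v'$ of $v$ satisfies

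$$\|v'\|^2\ge1-v_n>3\epsilon/\rho=(12\epsilon/a)^2 .$$

Using $\Omega\times\{0\}\subseteq K$, we obtain

$$s_v^K(x^d)\ge a\|v'\|-\tfrac a2\|v'\|-3\epsilon\ge\tfrac a4\|v'\|\ge h|v^Tw| .$$

This proves (16).

By (2) and (16), the lifted point $(x^d,\lambda ww^T)$ satisfies (3) with $\lambda=ah/2$ when $D_0=D_I$, and with $\lambda=h^2$ when $D_0=D_I\cup D_1$. Since $h=\delta/(1536r\sigma)$, the respective hypotheses on $\delta$ give $\lambda\ge6r\psi$. By (15), the point is admissible.

Hence $K\subseteq\Phi(K)$. Lemma 4.1 gives $\zeta_\infty\ge c^Tx^c=3\epsilon\ge\zeta^*(\psi)+2\epsilon$, which proves part (ii). ∎

### 8.3 Proof of Corollary 3.10.

Take $\kappa=\epsilon$ and $\delta=\epsilon\sqrt\psi/120$. By comparison of cap areas, $D(c,\kappa)$ has a $\delta$-net $D_1$ with $O((\kappa/\delta)^r)=O(\psi^{-r/2})$ elements. Theorem 3.9(i), with $D_0=D_I\cup D_1$, gives the upper bound.

For problem (14), the desired accuracy implies $\zeta_\infty<3\epsilon$. Theorem 3.4 then gives $m$ cells $\Omega_i\times[0,1/2]$ that certify $3\epsilon$, where $m$ is the number of ascending directions.

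Suppose that some $\Omega_i$ contains a segment of half-length $\sqrt{6r\psi}$, with midpoint $y$ and horizontal unit direction $w$. By (2) and (15), the lifted point $((y,3\epsilon),6r\psi\,ww^T)$ belongs to the relaxation of that cell, a contradiction. So each $\Omega_i$ has diameter less than $2\sqrt{6r\psi}$, and volume at most $(2\sqrt{6r\psi})^r$. Since $\operatorname{vol}\Omega=(2a)^r$, we get $m\ge(96r^2\psi)^{-r/2}$. ∎

## 9 Concluding Discussions.

(A) Theorem 3.9 measures the benefit of localization. While $\kappa\ge\epsilon$, the worst-case mesh does not depend on $\kappa$, so shrinking $\kappa$ saves directions. Once $\kappa\le\epsilon$, the mesh must shrink in proportion. By Corollary 3.10, localized nets with $D_0\supseteq D_1$ then have the optimal worst-case size in each fixed dimension $n\ge3$, up to a constant factor.

(B) The direction sets may also change between iterations, as in [17]. If $D$ is the union of the sets used in a finite run, monotonicity shows that the run does no better than the fixed choice $D_0=D_1=D$. Under Condition 2.1, a run that reaches $\zeta_k<\zeta$ must therefore use at least $N(\zeta)$ distinct ascending directions in total. This does not bound the number used in any one iteration.

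(C) Lemma 4.4 turns a certifying tree into a certifying regular subdivision of the same size. Conversely, branching on the hyperplanes $f_i=f_j$ turns a subdivision with $N$ cells into a tree with at most $N^{2n}$ leaves. Under Condition 2.1, ascending directions and leaves are thus polynomially equivalent measures in fixed dimension. We do not know whether they remain so when the dimension grows.
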